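\documentclass[reqno,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sfP}{{\sf P}}
\renewcommand{\d}{{\mathrm d}}
\newcommand{\e}{{\mathrm e}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\fr}{\penalty-20\null\hfill$\blacksquare$}

\title{A converse to Costa's Entropy Power Inequality\\ along entropic interpolations}
\author{Claude}
\date{Autonomous unpublished manuscript}

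\begin{document}

\maketitle

\begin{abstract}
We determine how far Tamanini's generalization of Costa's inequality can be improved, as a differential inequality, uniformly in the dimension. For Euclidean entropic interpolations between marginals with bounded densities and supports, we show that four known families of inequalities imply every continuous dimension-free differential inequality, of any order, among entropy, Fisher information and energy. At zero energy the converse is global in time: up to constant factors and locally uniform limits in unbounded dimension, the entropy powers are exactly the positive concave functions. At every other possible value of the energy the global converse fails. The obstruction is a new two-time inequality, which also identifies the corners that the entropy can develop as the dimension grows.
\end{abstract}

\tableofcontents

\section{Introduction and statement of the results}

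The entropy, the entropy power and the Fisher information of a probability density $u$ on $\R^n$ are
\[
\cH(u):=-\int u\log u\,\d x,\qquad \cN(u):=\exp\Big(\frac2n\cH(u)\Big),\qquad \cI(u):=\int|\nabla\log u|^2u\,\d x .
\]
Write $\gamma_v$ for the centred Gaussian density with covariance $v\,{\rm Id}$ and $\sfP_tu:=u*\gamma_{2t}$ for the heat semigroup. Costa's theorem \cite{Costa85} (see also \cite{Villani00}) says that $t\mapsto\cN(\sfP_tu)$ is concave.

Tamanini \cite{Tamanini22} extended this result to entropic interpolations. Fix $T>0$. Throughout the paper an \emph{entropic interpolation} in $\R^n$ is a curve of probability densities
\[
\rho_t=f_t\,g_t,\qquad f_t:=\sfP_tf,\quad g_t:=\sfP_{T-t}g,\qquad t\in[0,T],
\]
where $f,g\geq0$ are bounded functions with bounded support and $\int f\,\sfP_Tg\,\d x=1$. By \cite[Proposition 2.1]{GigTam21}, any two probability measures with bounded densities and supports are joined by such a curve. Its energy
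\[
\cE:=\frac12\int|\nabla\log g_t-\nabla\log f_t|^2\rho_t\,\d x-\frac12\cI(\rho_t)
\]
is constant in time, and the main result of \cite{Tamanini22} is
\begin{equation}\label{eq:tamanini}
\frac{\d^2}{\d t^2}\cN(\rho_t)\leq\frac4{n^2}\,\cN(\rho_t)\,\cI(\rho_t)\,\cE .
\end{equation}
In particular the entropy power is concave whenever $\cE=0$, as it is for the heat flow.

The dimension disappears from \eqref{eq:tamanini} once all quantities are measured per coordinate. We therefore set
\[
h(t):=\frac{\cH(\rho_t)}n,\qquad i(t):=\frac{\cI(\rho_t)}n,\qquad E:=\frac{\cE}n,\qquad a:=\frac{i+h'}2,\qquad b:=\frac{i-h'}2,
\]
and call $(h,i,E)$ the \emph{profile} of the interpolation. Every profile satisfies, on $(0,T)$,
\begin{align}
&a'\leq-2a^2,\qquad b'\geq2b^2,\tag{R}\label{eq:R}\\
&a\leq\frac1{2t},\qquad b\leq\frac1{2(T-t)},\tag{LY}\label{eq:LY}\\
&\sqrt{(a-b)^2+E^2}\leq a+b+E,\tag{CS}\label{eq:CS}\\
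&a+b\geq2\pi\e^{1-2h}.\tag{S}\label{eq:S}
\end{align}
None of this is new. The Riccati inequalities \eqref{eq:R} follow from L\'eonard's formulas \cite{Leonard13} and are due to Clerc, Conforti and Gentil \cite{CCG23,CCG21}; Shenfeld \cite{Shenfeld23} gave a matrix version. The others are the Li--Yau inequality \cite{LiYau86}, the Cauchy--Schwarz inequality used in \cite{Tamanini22}, and Stam's inequality \cite{Stam59}. In terms of the entropy power, \eqref{eq:R} is equivalent to the first inequality in
\begin{equation}\label{eq:improved}
\cN''+\frac2n\big|(\cN\cI)'\big|\leq\frac2{n^2}\,\cN\big((\cH')^2-\cI^2\big)\leq\frac4{n^2}\,\cN\,\cI\,\cE,
\end{equation}
and \eqref{eq:CS} gives the second. So \eqref{eq:tamanini} can be improved. Ripani's concavity of $\sqrt{\cN}$ \cite{Ripani19} and the Euclidean form of its refinement in \cite[Theorem 1.1]{WangLi26} also follow from \eqref{eq:R}.

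One may ask where such improvements stop. There could be better bounds on $\cN''$, or bounds on higher derivatives. For the heat flow, higher derivatives have been studied at length in low dimension, with both positive results \cite{ChengGeng15} and counterexamples \cite{GuSellke26,ZFGW26}. Along Wasserstein geodesics, which are the zero-noise limits of entropic interpolations, all even derivatives of the entropy have a sign in every dimension.

\bigskip

Our first result says that the list above is complete.

\begin{Theorem}\label{thm:jets}
Let $0<\tau<T$ and $k\geq1$. With each entropic interpolation, in any dimension, associate the vector
\[
{\sf J}:=\big(h,\ a,a',\dots,a^{(k)},\ b,b',\dots,b^{(k)},\ E\big)\big|_{t=\tau}\in\R^{2k+4}.
\]
The closure of the set of these vectors is exactly the set of points satisfying \eqref{eq:R}, \eqref{eq:LY}, \eqref{eq:CS} and \eqref{eq:S} with $t=\tau$.
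\end{Theorem}

Thus, if $F$ is continuous and $F({\sf J})\leq0$ for all entropic interpolations in all dimensions, then $F\leq0$ is a pointwise consequence of the four families, even if $F$ is allowed to depend on $\tau$ and $T$. In particular the first inequality in \eqref{eq:improved} cannot be improved by any continuous dimension-free correction, and $\cN''',\cN'''',\dots$ obey no continuous dimension-free bound, on either side, in terms of lower order quantities.

It is then natural to ask whether every solution of these inequalities on the whole of $(0,T)$ is approximated by profiles. Since \eqref{eq:tamanini} and \eqref{eq:improved} do not see constant factors in $\cN$, we ask this up to additive constants in $h$. The answer is positive at zero energy. Below, $C^\infty((0,T))$ carries the topology of locally uniform convergence of all derivatives.

\begin{Theorem}\label{thm:zero}
Consider all entropic interpolations with $\cE=0$, in all dimensions.
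\begin{enumerate}[\rm(i)]
\item Given $h,i\in C^\infty((0,T))$, there is a sequence of such interpolations whose profiles satisfy $(h_k',i_k)\to(h',i)$ in $C^\infty((0,T))$ if and only if \eqref{eq:R} holds and $|h'|\leq i$.
\item A function $N:(0,T)\to(0,\infty)$ is a locally uniform limit of functions $c_k\,\cN(\rho^k_t)$, with $c_k>0$ and $(\rho_t^k)$ such interpolations, if and only if it is concave.
\end{enumerate}
\end{Theorem}

At non-zero energy there is a constraint that no continuous dimension-free differential inequality detects. By \eqref{eq:CS}, the numbers $2a+E$ and $2b+E$ are non-negative and their product is at least $E^2$. As $a$ is non-increasing and $b$ is non-decreasing, this gives a lower bound on $(2a(t)+E)(2b(s)+E)$ for $t\leq s$. For $t>s$ one would expect nothing of the kind, because by Theorem \ref{thm:jets} both functions can vary arbitrarily fast. Nevertheless the bound survives.

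\begin{Theorem}\label{thm:twotime}
Let $0<\tau<T$ and $R>0$. There are $K,\delta_0>0$, depending only on $T,\tau,R$, such that every entropic interpolation with $|E|\leq R$, in any dimension, satisfies
\begin{equation}\label{eq:twotime}
|E|\leq\sqrt{\big(2a(\tau+\delta)+E\big)\big(2b(\tau-\delta)+E\big)}+\frac K{\log(1/\delta)},\qquad 0<\delta<\delta_0 .
\end{equation}
\end{Theorem}

As the dimension grows, $a$ and $b$ may develop jumps, which produce corners in the entropy. The last result shows that \eqref{eq:twotime} gives the exact constraint on such jumps, and that zero is the only energy for which the converse is global. Recall that $E>-1/T$ for every interpolation, see \eqref{eq:displacement} below.

\begin{Theorem}\label{thm:corners}
\begin{enumerate}[\rm(i)]
\item Let $0<\tau<T$ and $a^\pm,b^\pm,E\in\R$. There is a sequence of entropic interpolations such that $E_k\to E$ and $(a_k,b_k)$ converges locally uniformly on $(0,T)\setminus\{\tau\}$ to a pair with one-sided limits $(a^\pm,b^\pm)$ at $\tau$ if and only if
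\begin{equation}\label{eq:corner}
a^+\leq a^-\leq\frac1{2\tau},\qquad b^-\leq b^+\leq\frac1{2(T-\tau)},\qquad\sqrt{(a^+-b^-)^2+E^2}\leq a^++b^-+E .
\end{equation}
\item For every $E>-1/T$ with $E\neq0$ there are $h,i\in C^\infty((0,T))$ satisfying \eqref{eq:R}, \eqref{eq:LY}, \eqref{eq:CS} and \eqref{eq:S} on $(0,T)$ such that no sequence of profiles has $(h_k',i_k,E_k)\to(h',i,E)$ pointwise.
\end{enumerate}
\end{Theorem}

Some comments on the scope of these statements are in order. Our examples have unbounded dimension, and we make no claim on inequalities with constants depending on $n$. For $E\neq0$ we give a sufficient condition (Proposition \ref{prop:realize}) and a necessary one (Theorem \ref{thm:twotime}) for a triple to be a limit of profiles. They match at a corner, but a full description remains open.

The closest earlier work on the constructive side concerns the heat flow. Superposition codes \cite{Cover72} are known to produce estimation errors that follow a Gaussian curve between consecutive phase transitions, see Merhav, Guo and Shamai \cite{MGS10} and Bustin and Shamai \cite{BustinShamai13}. Lemma \ref{lem:heat} is a version of this fact. What we add is a way to plant two such codes in an entropic interpolation without changing its energy, together with the obstruction \eqref{eq:twotime}.

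\medskip

Section \ref{sec:construction} contains the construction and the proofs of Theorems \ref{thm:jets} and \ref{thm:zero}. Theorems \ref{thm:twotime} and \ref{thm:corners} are proved in Section \ref{sec:obstruction}.

\section{Proof by Gaussian conditioning}\label{sec:construction}

We describe the idea in Section \ref{sec:heuristics}, which is not used in the proofs. Sections \ref{sec:profiles} and \ref{sec:heat} collect the tools, and Section \ref{sec:proofs} puts them together.

\subsection{Heuristics}\label{sec:heuristics}

An entropic interpolation is the flow of marginals of a Markov process $(X_t)$ whose law has density $f(X_0)g(X_T)$ with respect to Brownian motion. If we reveal $X_0-\xi$, where $\xi$ is an independent noise, the conditioned process has the same form, with $f$ multiplied by a translate of the density of $\xi$. On average this increases $a$. It leaves $b$ and $E$ unchanged, because these quantities are linear in $f$. Symmetrically, a noisy observation of $X_T$ changes only $b$.

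If we start from Gaussian $f$ and $g$, the increase of $a$ is, up to a change of time and scale, the Fisher information of $\xi$ along the heat flow. The change of time turns Costa's inequality for $\xi$ into \eqref{eq:R}. Since codes realize every solution of Costa's inequality, we obtain every solution of \eqref{eq:R} that lies above a Gaussian one. Finally, an average of profiles is close to a profile, by tensorization.

\subsection{Profiles}\label{sec:profiles}

For random vectors in $\R^n$ we use the normalized notation $\langle A,B\rangle:=\frac1n\EE[A\cdot B]$ and $\|A\|^2:=\langle A,A\rangle$. Given an entropic interpolation, let $(X,Y)$ have density $f(x)\gamma_{2T}(x-y)g(y)$, let $Z$ be an independent standard Gaussian vector and put
\begin{equation}\label{eq:bridge}
X_t:=\frac{T-t}T\,X+\frac tT\,Y+\sqrt{\frac{2t(T-t)}T}\,Z .
\end{equation}
The triple $(X,X_t,Y)$ has density $f(x)\gamma_{2t}(x-z)\gamma_{2(T-t)}(z-y)g(y)$. Hence $X_t$ has density $\rho_t$, the vectors $X$ and $Y$ are independent given $X_t$, and
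\begin{equation}\label{eq:tweedie}
\EE[X|X_t]=X_t+2t\,U_t,\qquad\EE[Y|X_t]=X_t+2(T-t)V_t,
\end{equation}
where $U_t:=\nabla\log f_t(X_t)$ and $V_t:=\nabla\log g_t(X_t)$.

Suppose that $f,g$ are supported in the ball of radius $r$ about the origin. If $\partial$ is any derivative in $(t,x)$, the ratio $\partial f_t(x)/f_t(x)$ is an average, over $|y|\leq r$, of a polynomial in $x-y$. It is thus bounded by $C(1+r+|x|)^C$, locally uniformly in $t$, and the same holds for $g_t$. By \eqref{eq:bridge}, $\rho_t$ has Gaussian tails, its moments are polynomially bounded in $r$, and $|h(t)|\leq C\log(2+r)$. This justifies the differentiations and integrations by parts below. It also shows that the profile belongs to the Fr\'echet space $\mathcal X:=C^\infty((0,T))^2\times\R$ and that, in a given dimension,
\begin{equation}\label{eq:poly}
\text{each of the standard seminorms of $(h,i,E)$ in $\mathcal X$ is at most $C(1+r)^C$.}
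\end{equation}

We have $i=\|U_t+V_t\|^2$ and $E=-2\langle U_t,V_t\rangle$, while $\partial_t\rho_t=g_t\Delta f_t-f_t\Delta g_t$ gives $h'=\|U_t\|^2-\|V_t\|^2$. Therefore
\begin{equation}\label{eq:gram}
\|U_t\|^2=a+\frac E2,\qquad\|V_t\|^2=b+\frac E2,\qquad\langle U_t,V_t\rangle=-\frac E2 ,
\end{equation}
and \eqref{eq:CS} says that the Gram matrix of $U_t,V_t$ is positive semidefinite. Integrating by parts, $na=-\int\rho_t\,\Delta\log f_t\,\d x$, so \eqref{eq:LY} follows from $\Delta\log f_t\geq-n/(2t)$. Bochner's formula gives
\[
na'=\int g_t\,(\partial_t-\Delta)\frac{|\nabla f_t|^2}{f_t}\,\d x=-2\int|\nabla^2\log f_t|^2\rho_t\,\d x\leq-2na^2 .
\]
The inequalities for $b$ follow by time reversal, and \eqref{eq:S} is Stam's inequality $\cN\cI\geq2\pi\e n$. To obtain \eqref{eq:improved}, put $r_a:=-a'-2a^2$ and $r_b:=b'-2b^2$ and note that
\[
\frac{\cN''}{\cN}=-8ab-2(r_a+r_b),\qquad\frac{(\cN i)'}{\cN}=r_b-r_a,
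\]
while squaring \eqref{eq:CS} yields $-2ab\leq E(a+b)$. Lastly, $|x|^2\gamma_v=nv\gamma_v+v^2\Delta\gamma_v$ and $\cE=2\int g_t\Delta f_t\,\d x$ give
\begin{equation}\label{eq:displacement}
\begin{gathered}
\|X-X_t\|^2=2t(1+tE),\qquad\|Y-X_t\|^2=2(T-t)\big(1+(T-t)E\big),\\
\|X-Y\|^2=2T(1+TE).
\end{gathered}
\end{equation}

Let $\cA$ be the closure in $\mathcal X$ of the set of all profiles. We shall use two operations.

\smallskip
\emph{Products.} The profile of a tensor product of interpolations is the average of their profiles, weighted by the dimensions. Taking tensor powers, we see that $\cA$ is convex.

\smallskip
\emph{Translations.} Given $w\in\R^n$, replace $f(x)$ by $f(x)\e^{-w\cdot x}$ and $g(y)$ by $g(y-2Tw)\e^{w\cdot y}$, and normalize. Then $\rho_t$ is translated by $2tw$, and $(U_t,V_t)$ becomes $(U_t-w,V_t+w)$. So $h$ and $i$ do not change, while the energy increases by $2|w|^2$ plus a linear function of $w$. Consequently
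\begin{equation}\label{eq:boost}
\text{if $(h,i,E)$ is a profile and $E'\geq E$, then $(h,i,E')$ is a profile.}
\end{equation}

Our building blocks are Gaussian. For $\alpha,\beta\in\R$ set
\[
a_\alpha(t):=\frac\alpha{1+2t\alpha},\qquad b_\beta(t):=\frac\beta{1+2(T-t)\beta}.
\]
Call $(\alpha,\beta)$ \emph{admissible} if the quadratic form $\alpha x^2+\beta y^2+(x-y)^2/(2T)$ is positive definite. This is an open condition, and it implies $1+2T\alpha>0$ and $1+2T\beta>0$. It means that $f=\e^{-\alpha|x|^2/2}$ and $g=\e^{-\beta|y|^2/2}$ satisfy $\int f\,\sfP_Tg\,\d x<\infty$. By Tonelli's theorem it is therefore equivalent, for any given $\tau\in(0,T)$, to
\begin{equation}\label{eq:admissible}
1+2\tau\alpha>0,\qquad1+2(T-\tau)\beta>0,\qquad a_\alpha(\tau)+b_\beta(\tau)>0 .
\end{equation}
For these $f,g$, once normalized, $\rho_t$ is the centred Gaussian density of variance $(a_\alpha+b_\beta)^{-1}$, and $U_t=-a_\alpha X_t$, $V_t=-b_\beta X_t$. The corresponding triple has $a=a_\alpha$, $b=b_\beta$ and
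\begin{equation}\label{eq:gaussian}
h_{\alpha,\beta}=\frac12\log\frac{2\pi\e}{a_\alpha+b_\beta},\qquad E_{\alpha,\beta}=-\frac{2a_\alpha b_\beta}{a_\alpha+b_\beta}=-\frac{2\alpha\beta}{\alpha+\beta+2T\alpha\beta}.
\end{equation}
If instead $\alpha$ and $\beta$ depend on time and $a(t)=a_{\alpha(t)}(t)$, $b(t)=b_{\beta(t)}(t)$, then
\begin{equation}\label{eq:monotone}
a'+2a^2=\frac{\alpha'}{(1+2t\alpha)^2},\qquad b'-2b^2=\frac{\beta'}{(1+2(T-t)\beta)^2}.
\end{equation}
So \eqref{eq:R} says that $\alpha$ is non-increasing and $\beta$ is non-decreasing.

\begin{Remark}
The Gaussian triples give equality in \eqref{eq:R}, \eqref{eq:CS} and \eqref{eq:S}, hence in \eqref{eq:tamanini}. For $\alpha,\beta>0$ they have negative energy and are not heat flows. These cases are missing from the description of equality in Theorem 1.2 of the arXiv version of \cite{Tamanini22}: equality in the Cauchy--Schwarz inequality only forces the two vector fields to be proportional.\fr
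\end{Remark}

\subsection{The heat flow}\label{sec:heat}

If $\varphi$ is a bounded probability density with bounded support in $\R^n$, put $\varphi_v:=\varphi*\gamma_v$ and $j_\varphi(v):=\cI(\varphi_v)/n$ for $v>0$. Let $\cJ$ be the set of all these functions, in all dimensions. Each $j_\varphi$ is smooth and non-increasing, $0\leq j_\varphi\leq1/v$, and $\frac{\d}{\d v}\cH(\varphi_v)=\frac n2j_\varphi(v)$. Costa's inequality reads $j_\varphi'\leq-j_\varphi^2$. By tensorization the closure of $\cJ$ is convex, both in $L^1_{\rm loc}$ and in $C^\infty$.

\begin{Lemma}\label{lem:heat}
Let $v_*>0$ and let $j\in C^\infty((0,v_*))$ satisfy $j\geq0$ and $j'\leq-j^2$. Then $j$ is a limit in $C^\infty((0,v_*))$ of elements of $\cJ$.
\end{Lemma}

\begin{proof}
\emph{Step 1: superposition codes.} Let
\begin{equation}\label{eq:polygon}
\Phi(v)=\min_{0\leq l\leq m}c_l(v+s_l),\qquad0=s_0<\dots<s_m,\qquad c_0>\dots>c_m=1 .
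\end{equation}
We claim that $\Phi'/\Phi$ lies in the $L^1_{\rm loc}((0,\infty))$-closure of $\cJ$.

Build a random tree in $\R^n$ as follows. The root is the origin and has level $m$. Each vertex of level $l\geq1$ has $\lceil(c_{l-1}/c_l)^{n/2}\rceil$ children of level $l-1$, obtained by adding to it independent vectors with density $\gamma_{s_l-s_{l-1}}$. The number $L_l$ of vertices of level $l$ satisfies $\frac1n\log L_l\to\frac12\log c_l$ as $n\to\infty$. Let $\xi_0$ be a uniformly chosen leaf and $\xi_l$ its ancestor of level $l$. Let $S:=\xi_0+\sqrt vZ$ and let $u_v$ be the density of $S$ given the tree. Since $S-\xi_l$ has density $\gamma_{v+s_l}$, the variables
\[
G_l:=\log L_l-\log\gamma_{v+s_l}(S-\xi_l)
\]
have mean $\log L_l+\frac n2\log(2\pi\e(v+s_l))$ and variance $n/2$.

The uniform mixture of the translates of $\gamma_{v+s_l}$ centred at the vertices of level $l$ is at least $\e^{-G_l}$ at $S$. Gibbs' inequality thus gives $\EE\,\cH(u_v)\leq\EE G_l$ for every $l$. For the opposite bound, condition on the chosen leaf, on $\xi_0,\dots,\xi_m$ and on $Z$. The leaves whose closest common ancestor with the chosen one has level $l$ form a fraction at most $1/L_l$ of all leaves, and each of them is Gaussian with mean $\xi_l$ and covariance $s_l\,{\rm Id}$. Hence the conditional expectation of $u_v(S)$ is at most $\sum_l\e^{-G_l}$. By Jensen's inequality
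\[
\EE\,\cH(u_v)=-\EE\log u_v(S)\geq\EE\min_lG_l-\log(m+1)\geq\min_l\EE G_l-(m+1)\sqrt{n/2}-\log(m+1).
\]
Therefore $\frac1n\EE\,\cH(u_v)\to\frac12\log(2\pi\e\,\Phi(v))$.

Now let $\varphi$ be the density of $\xi_0+B$ given the tree, where $B$ is independent and uniform in the unit ball. By data processing
\[
0\leq\cH(\varphi_v)-\cH(u_v)\leq\cH(B+\sqrt vZ)-\cH(\sqrt vZ)\leq\frac1{2v},
\]
so the concave functions $v\mapsto\frac1n\EE\,\cH(\varphi_v)$ have the same limit. Their derivatives then converge too, that is, $\EE j_\varphi\to\Phi'/\Phi$ almost everywhere and in $L^1_{\rm loc}$. By the law of large numbers and convexity, $\EE j_\varphi$ lies in the closure of $\cJ$. The claim follows.

\emph{Step 2: approximation in $L^1_{\rm loc}$.} Let $\Phi:=\exp\int j$. This function is positive, non-decreasing and concave on $(0,v_*)$. Its tangents $\ell_1,\ell_2,\dots$ at a dense sequence of points have non-negative slope and are non-negative at $0$. The functions
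\[
\Phi_k(v):=\min\big\{kv,\ \ell_1(v)+v/k,\ \dots,\ \ell_k(v)+v/k\big\}
\]
converge to $\Phi$ on $(0,v_*)$. After discarding redundant lines, each is a constant multiple of a function of the form \eqref{eq:polygon}. By concavity $\Phi_k'/\Phi_k\to j$ in $L^1_{\rm loc}((0,v_*))$. By Step 1 there are $j_k\in\cJ$ with $j_k\to j$ in the same sense.

\emph{Step 3: approximation in $C^\infty$.} Dilating $\varphi$ shows that $\cJ$ is invariant under $j\mapsto rj(r\,\cdot)$ for $r>0$. Let $\chi$ be a smooth probability density supported near $1$ and set
\[
j^\chi(v):=\int rj(rv)\chi(r)\,\d r=\frac1{v^2}\int sj(s)\chi(s/v)\,\d s .
\]
By the first expression and Riemann sums, $j_k^\chi$ lies in the $C^\infty$-closure of $\cJ$. Fix a compact interval in $(0,v_*)$. If the support of $\chi$ is close enough to $1$, the second expression shows that $j_k^\chi\to j^\chi$ on this interval with all derivatives. Finally, $j^\chi\to j$ there with all derivatives as the support of $\chi$ shrinks to $1$.
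\end{proof}

\subsection{Proof of the results}\label{sec:proofs}

All our examples come from the following statement.

\begin{Proposition}\label{prop:realize}
Let $(h,i,E)\in\mathcal X$ satisfy \eqref{eq:R}. Assume that for some admissible pair $(\alpha,\beta)$ and some $\tau\in(0,T)$
\[
a\geq a_\alpha\ \text{ and }\ b\geq b_\beta\ \text{ on }(0,T),\qquad E\geq E_{\alpha,\beta},\qquad h(\tau)\geq h_{\alpha,\beta}(\tau).
\]
Then $(h,i,E)\in\cA$.
\end{Proposition}

\begin{proof}
\emph{Step 1: conditioning.} Let $f^0,g^0$ be the normalized Gaussian functions associated with $(\alpha,\beta)$ and let $\rho^0_t:=\sfP_tf^0\,\sfP_{T-t}g^0$. Let $\varphi,\psi$ be bounded probability densities with bounded support in $\R^n$. For $\omega=(\omega_1,\omega_2)\in\R^{2n}$ put
\[
f^\omega:=f^0\,\varphi(\cdot-\omega_1),\qquad g^\omega:=g^0\,\psi(\cdot-\omega_2),\qquad m(\omega):=\int f^\omega\,\sfP_Tg^\omega\,\d x>0 .
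\]
The pair $(f^\omega/m(\omega),g^\omega)$ defines an entropic interpolation $(\rho_t^\omega)$, with supports in a ball of radius $|\omega|+C$. The function $m$ is the density of the sum of a Gaussian vector and a bounded vector, so it has moments of all orders. By \eqref{eq:poly}, the average $(\bar h,\bar i,\bar E)$ of the profiles with respect to $m(\omega)\,\d\omega$ exists in $\mathcal X$. By the law of large numbers and the convexity of $\cA$, it belongs to $\cA$.

To compute it, set
\[
\lambda:=\frac1{1+2t\alpha},\qquad v:=2t\lambda,\qquad\tilde\lambda:=\frac1{1+2(T-t)\beta},\qquad\tilde v:=2(T-t)\tilde\lambda .
\]
Completing the square, $f^0(y)\gamma_{2t}(x-y)=\sfP_tf^0(x)\,\gamma_v(y-\lambda x)$. Hence
\[
\sfP_tf^\omega(x)=\sfP_tf^0(x)\,\varphi_v(\lambda x-\omega_1),\qquad\sfP_{T-t}g^\omega(x)=\sfP_{T-t}g^0(x)\,\psi_{\tilde v}(\tilde\lambda x-\omega_2),
\]
and
\[
m(\omega)\rho_t^\omega(x)=\rho_t^0(x)\,\varphi_v(\lambda x-\omega_1)\,\psi_{\tilde v}(\tilde\lambda x-\omega_2).
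\]
Under this joint density of $(x,\omega)$, the vectors $x$, $\zeta:=\lambda x-\omega_1$ and $\tilde\zeta:=\tilde\lambda x-\omega_2$ are independent, with densities $\rho^0_t$, $\varphi_v$ and $\psi_{\tilde v}$. Moreover
\[
\nabla\log\sfP_tf^\omega=-a_\alpha x+\lambda\nabla\log\varphi_v(\zeta),\qquad\nabla\log\sfP_{T-t}g^\omega=-b_\beta x+\tilde\lambda\nabla\log\psi_{\tilde v}(\tilde\zeta),
\]
and the two last summands are centred. From \eqref{eq:gram} and the concavity of the entropy we get
\begin{equation}\label{eq:average}
\bar a=a_\alpha+\lambda^2j_\varphi(v),\qquad\bar b=b_\beta+\tilde\lambda^2j_\psi(\tilde v),\qquad\bar E=E_{\alpha,\beta},\qquad\bar h\leq h_{\alpha,\beta}.
\end{equation}

\emph{Step 2: choice of the noises.} We have $\lambda'=-2a_\alpha\lambda$ and $v'=2\lambda^2$. In particular $v$ is a diffeomorphism of $(0,T)$ onto an interval $(0,v_*)$, and the identity $a=a_\alpha+\lambda^2j(v)$ defines a smooth function $j\geq0$ on $(0,v_*)$. Since $a_\alpha'=-2a_\alpha^2$, we find
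\[
a'+2a^2=2\lambda^4\big(j'+j^2\big)(v).
\]
So \eqref{eq:R} is exactly the hypothesis of Lemma \ref{lem:heat}, and there are $\varphi^k$ with $j_{\varphi^k}\to j$ in $C^\infty((0,v_*))$. In the same way we choose $\psi^k$ for $b$. Passing to tensor powers, we may assume that $\varphi^k$ and $\psi^k$ live in the same dimension.

By \eqref{eq:average} we obtain elements $(\bar h_k,\bar i_k,E_{\alpha,\beta})$ of $\cA$ with $(\bar h_k',\bar i_k)\to(h',i)$ and $\bar h_k(\tau)\leq h(\tau)$. As \eqref{eq:S} holds on $\cA$, the numbers $\bar h_k(\tau)$ are bounded from below. Passing to a subsequence, we conclude that
\begin{equation}\label{eq:almost}
(h-c,i,E_{\alpha,\beta})\in\cA\qquad\text{for some }c\geq0 .
\end{equation}

\emph{Step 3: the constants.} Apply \eqref{eq:almost} to a Gaussian triple. Since it gives equality in \eqref{eq:S}, we must have $c=0$, so all Gaussian triples belong to $\cA$. As $\eps\downarrow0$, the one associated with $(\eps,\eps)$ satisfies $h_{\eps,\eps}(\tau)\to+\infty$, whereas $h_{\eps,\eps}'$, $a_\eps+b_\eps$ and $E_{\eps,\eps}$ tend to $0$ with all derivatives. Take its convex combination with the triple in \eqref{eq:almost}, giving it the weight $c/h_{\eps,\eps}(\tau)$, and let $\eps\downarrow0$. This shows that $(h,i,E_{\alpha,\beta})\in\cA$, and \eqref{eq:boost} completes the proof.
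\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jets}]
The four families define a closed set, which contains every vector $\sf J$. Each of them is a convex constraint, and they can be strict simultaneously: take $a=b>0$ small, $a'=-1$, $b'=1$, $E=0$ and $h$ large. It is thus enough to approximate a point where all inequalities are strict. At such a point
\begin{equation}\label{eq:strict}
a+b>0,\qquad E>-\frac{2ab}{a+b},\qquad h>\frac12\log\frac{2\pi\e}{a+b}.
\end{equation}
By \eqref{eq:LY}, the relations $\alpha=a/(1-2ta)$ and $\beta=b/(1-2(T-t)b)$ convert the prescribed derivatives of $a,b$ at $\tau$ into prescribed derivatives of $\alpha,\beta$, up to order $k$. The pair $(\alpha(\tau),\beta(\tau))$ satisfies \eqref{eq:admissible}, and $\alpha'(\tau)<0<\beta'(\tau)$ by \eqref{eq:monotone}.

Fix $\eps>0$. Multiply the Taylor polynomial of $\alpha'$ by a non-negative cut-off function that equals $1$ near $\tau$ and has small support, and integrate. This gives a smooth non-increasing function $\alpha$ on $[0,T]$ with the prescribed derivatives at $\tau$ and with $\alpha\geq\alpha_0:=\alpha(\tau)-\eps$. Likewise we obtain a non-decreasing $\beta\geq\beta_0:=\beta(\tau)-\eps$. For small $\eps$ the pair $(\alpha_0,\beta_0)$ is admissible, and by \eqref{eq:gaussian} and \eqref{eq:strict} we have $E>E_{\alpha_0,\beta_0}$ and $h(\tau)>h_{\alpha_0,\beta_0}(\tau)$.

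The functions $a(t):=a_{\alpha(t)}(t)$ and $b(t):=b_{\beta(t)}(t)$ satisfy \eqref{eq:R} on $(0,T)$, as well as $a\geq a_{\alpha_0}$ and $b\geq b_{\beta_0}$. Let $i:=a+b$ and let $h$ be the primitive of $a-b$ with the prescribed value at $\tau$. By Proposition \ref{prop:realize}, $(h,i,E)$ is a limit of profiles in $\mathcal X$. The corresponding vectors $\sf J$ converge to the given point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
(i) At zero energy \eqref{eq:CS} reads $|h'|\leq i$, that is, $a,b\geq0$. Hence the conditions are necessary. Conversely, assume that they hold and let $\delta\in(0,1)$. The functions $(1-\delta)a+\delta a_1$ and $(1-\delta)b+\delta b_1$, where $a_1,b_1$ are the Gaussian ones with $\alpha=\beta=1$, satisfy \eqref{eq:R} by convexity. They are at least $\eps:=\delta/(1+2T)$, hence at least $a_\eps$ and $b_\eps$ respectively. Apply Proposition \ref{prop:realize} with a large additive constant in the entropy. It shows that these two functions are approximated by profiles whose energies tend to $E_{\eps,\eps}<0$. By \eqref{eq:boost} we may replace these energies by $0$. It remains to let $\delta\downarrow0$.

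(ii) Concavity is necessary by \eqref{eq:tamanini}. If $N$ is positive and concave, the functions $A(t):=\sup_{s\leq t}N(s)$ and $B(t):=\sup_{s\geq t}N(s)$ are concave, $A$ is non-decreasing, $B$ is non-increasing, and $AB=N\sup N$. Adding a small constant and passing to Bernstein polynomials, we may assume that $A$ and $B$ are also smooth and positive. Then $a:=A'/(2A)$ and $b:=-B'/(2B)$ are non-negative and satisfy \eqref{eq:R}. Since $a-b$ is the derivative of $\frac12\log(AB)$, the conclusion follows from (i).
\end{proof}

\section{Proof of Theorems \ref{thm:twotime} and \ref{thm:corners}}\label{sec:obstruction}

The endpoints $X,Y$ are independent given $X_\tau$. We add a little noise to $X_\tau$ and follow the dependence that this creates. Its covariance controls the defect in \eqref{eq:twotime}, and a differential inequality for its mutual information forces the covariance to be small.

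\begin{proof}[Proof of Theorem \ref{thm:twotime}]
In this proof $K$ denotes a positive constant depending only on $T,\tau,R$, which may change from line to line. Put $p:=2\tau$ and $q:=2(T-\tau)$. For $\eta\in(0,1]$ let $W:=X_\tau+\sqrt\eta\,Z'$, where $Z'$ is a further independent standard Gaussian vector. By \eqref{eq:bridge}
\begin{equation}\label{eq:W}
W=M+\sqrt s\,Z'',\qquad M:=\frac{qX+pY}{p+q},\qquad s:=\frac\Lambda{p+q},\qquad\Lambda:=pq+\eta(p+q),
\end{equation}
with $Z''$ standard Gaussian and independent of $(X,Y)$. Define
\[
\hat X:=\EE[X|W],\qquad\hat Y:=\EE[Y|W],\qquad\check X:=\EE[X|W,Y],\qquad\check Y:=\EE[Y|W,X],
\]
and
\[
Q:=\langle X-\hat X,Y-\hat Y\rangle,\qquad J:=\frac1n\,I(X;Y|W),
\]
where $I$ is the mutual information. By \eqref{eq:displacement}, both $\|X-W\|$ and $\|Y-W\|$ are at most $K$.

\emph{Step 1: the covariance dominates the information.} By \eqref{eq:W}, the law of $(X,Y)$ given $W=w$ has a density of the form $F_w(x)G_w(y)\e^{\theta x\cdot y}$, where
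\[
\theta:=\frac1{p+q}-\frac{pq}{(p+q)^2s}=\frac\eta\Lambda .
\]
The logarithm of its density with respect to the product of its marginals is $\theta x\cdot y$ plus a function of $x$ plus a function of $y$, all bounded on the supports. Therefore the relative entropy of this law with respect to the product, added to the reverse relative entropy (the lautum information of \cite{PalomarVerdu08}), equals $\theta$ times the trace of the covariance of $X$ and $Y$ given $W=w$. Both relative entropies are non-negative. Averaging in $w$, we get
\begin{equation}\label{eq:JQ}
0\leq J\leq\theta Q .
\end{equation}

\emph{Step 2: the growth of the information.} By the chain rule
\[
nJ=I(X;Y)+\cH(W|X)+\cH(W|Y)-\cH(W)-\cH(W|X,Y),
\]
and $I(X;Y)$ is finite and independent of $\eta$. For any $\sigma$-field $\mathcal F\subset\sigma(X,Y)$, de Bruijn's identity in the form of \cite{GSV05} reads
\[
\frac{\d}{\d s}\frac{\cH(W|\mathcal F)}n=\frac1{2s}-\frac1{2s^2}\big\|M-\EE[M|W,\mathcal F]\big\|^2 .
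\]
Since $\d s=\d\eta$, it follows that
\[
\begin{split}
\frac{\d J}{\d\eta}&=\frac1{2\Lambda^2}\Big(\big\|q(X-\hat X)+p(Y-\hat Y)\big\|^2-q^2\|X-\check X\|^2-p^2\|Y-\check Y\|^2\Big)\\
&=\frac1{2\Lambda^2}\Big(2pq\,Q+q^2\|\check X-\hat X\|^2+p^2\|\check Y-\hat Y\|^2\Big).
\end{split}
\]
As $Y-\hat Y$ is a function of $(W,Y)$, we have $Q=\langle\check X-\hat X,Y-\hat Y\rangle\leq K\|\check X-\hat X\|$. Moreover $\d\theta/\d\eta=pq/\Lambda^2$. Taking $\theta$ as the variable, we obtain
\begin{equation}\label{eq:growth}
\frac{\d J}{\d\theta}\geq Q+\frac{Q^2}K .
\end{equation}

\emph{Step 3: the covariance is small.} Let $\kappa:=J/\theta$, so that $0\leq\kappa\leq Q$ by \eqref{eq:JQ}. Then \eqref{eq:growth} gives
\[
\theta\,\frac{\d\kappa}{\d\theta}=\frac{\d J}{\d\theta}-\kappa\geq\frac{\kappa^2}K .
\]
Let $\theta_1$ be the value of $\theta$ at $\eta=1$. If $\kappa(\theta)>0$, then $\kappa$ stays positive on $[\theta,\theta_1]$ and we can integrate the inequality for $1/\kappa$. In all cases
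\[
\kappa(\theta)\leq\frac K{\log(\theta_1/\theta)},\qquad0<\theta<\theta_1 .
\]
Let $\theta'$ and $\theta''$ be the values of $\theta$ at $\eta=4\delta$ and $\eta=8\delta$. For small $\delta$ we have $\theta''\geq\frac32\theta'$ and $\theta''\leq K\delta$. By \eqref{eq:growth}, $\int_{\theta'}^{\theta''}Q\,\d\theta\leq\theta''\kappa(\theta'')$. Hence there is $\eta\in[4\delta,8\delta]$ such that
\begin{equation}\label{eq:smallQ}
0\leq Q\leq\frac K{\log(1/\delta)} .
\end{equation}
We fix this $\eta$, and take $\delta_0$ so small that $\eta\leq\min\{p,q\}$.

\emph{Step 4: back to the profile.} By conditional independence, \eqref{eq:tweedie} and \eqref{eq:gram},
\[
\langle X-W,Y-W\rangle=\langle X-X_\tau,Y-X_\tau\rangle+\eta=-\frac{pq}2E+\eta .
\]
The left-hand side also equals $Q+\langle\hat X-W,\hat Y-W\rangle$. As conditional expectations are contractions,
\begin{equation}\label{eq:almostCS}
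\frac{pq}2|E|\leq\|\check X-W\|\,\|\check Y-W\|+Q+\eta .
\end{equation}
To estimate the first factor, set
\[
W^+:=\frac{qW+\eta Y}{q+\eta},\qquad t^+:=\tau+\frac{q\eta}{2(q+\eta)}\in[\tau+\delta,\tau+4\delta].
\]
By \eqref{eq:W}, $W^+$ is an affine combination of $X$ and $Y$ plus an independent Gaussian noise. The coefficient of $X$ and the variance of the noise are
\[
\frac{q^2}{(q+\eta)(p+q)}=\frac{T-t^+}T,\qquad\frac{q^2s}{(q+\eta)^2}=\frac{2t^+(T-t^+)}T .
\]
Comparing with \eqref{eq:bridge}, we see that $(X,W^+,Y)$ has the law of $(X,X_{t^+},Y)$. Since $(W,Y)$ and $(W^+,Y)$ generate the same $\sigma$-field, $\check X=\EE[X|W^+]$. By \eqref{eq:tweedie} and \eqref{eq:gram}
\[
\|\check X-W\|\leq2t^+\sqrt{a(t^+)+E/2}+\frac\eta{q+\eta}\|Y-W\|\leq p\sqrt{a(\tau+\delta)+E/2}+K\delta,
\]
where we used that $a$ is non-increasing and at most $1/(2\tau)$ on $[\tau,T)$. Symmetrically,
\[
\|\check Y-W\|\leq q\sqrt{b(\tau-\delta)+E/2}+K\delta .
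\]
Both square roots are at most $K$. Inserting these bounds and \eqref{eq:smallQ} in \eqref{eq:almostCS} gives \eqref{eq:twotime}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corners}]
(i) Suppose that the sequence exists. The first two conditions in \eqref{eq:corner} follow from \eqref{eq:R} and \eqref{eq:LY}. By \eqref{eq:gram}, $2a^++E$ and $2b^-+E$ are non-negative. Letting first $k\to\infty$ and then $\delta\downarrow0$ in \eqref{eq:twotime}, we find that their product is at least $E^2$. This is the third condition.

Conversely, assume \eqref{eq:corner} and define, for $\pm(t-\tau)>0$,
\[
a(t):=\frac{a^\pm}{1+2(t-\tau)a^\pm},\qquad b(t):=\frac{b^\pm}{1-2(t-\tau)b^\pm}.
\]
The third condition gives $a^++b^-\geq0$. Together with the first two, this makes all denominators positive on $(0,T)$. So $(a,b)$ depends continuously on $(a^\pm,b^\pm,E)$, locally uniformly off $\tau$. The constraints \eqref{eq:corner} are convex and can be strict simultaneously, so by a diagonal argument we may assume that they are strict.

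Then $a(t)=a_{\alpha(t)}(t)$ and $b(t)=b_{\beta(t)}(t)$, where $\alpha$ and $\beta$ are step functions jumping at $\tau$ from $\alpha^-$ down to $\alpha^+$ and from $\beta^-$ up to $\beta^+$. The strict third condition gives $a^++b^->0$ and $E>-2a^+b^-/(a^++b^-)$. By \eqref{eq:admissible} and \eqref{eq:gaussian}, the pair $(\alpha^+,\beta^-)$ is admissible and $E>E_{\alpha^+,\beta^-}$. Replace $\alpha$ and $\beta$ by smooth monotone functions that agree with them outside $(\tau-\delta,\tau+\delta)$. By \eqref{eq:monotone}, Proposition \ref{prop:realize} applies with the pair $(\alpha^+,\beta^-)$ and a large value of $h(\tau)$. Letting $\delta\downarrow0$ we obtain the required sequence.

(ii) Let $E>-1/T$, $E\neq0$, and consider on $(0,T)$ the pairs
\[
\big(a^{\rm l},b^{\rm l}\big):=\Big(\frac1{2t},\ \frac{-E}{2(1+Et)}\Big),\qquad\big(a^{\rm r},b^{\rm r}\big):=\Big(\frac{-E}{2(1+E(T-t))},\ \frac1{2(T-t)}\Big).
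\]
Both satisfy \eqref{eq:LY}, and both give equality in \eqref{eq:R} and \eqref{eq:CS}. The condition $E>-1/T$ implies $a^{\rm r}<a^{\rm l}$ and $b^{\rm l}<b^{\rm r}$. Put $\tau:=T/2$, let $\chi$ be smooth and non-decreasing with $\chi=0$ on $(0,\tau-\delta]$ and $\chi=1$ on $[\tau+\delta,T)$, and set
\[
(a,b):=(1-\chi)\big(a^{\rm l},b^{\rm l}\big)+\chi\big(a^{\rm r},b^{\rm r}\big).
\]
By convexity \eqref{eq:LY} and \eqref{eq:CS} hold. So does \eqref{eq:R}, because the terms containing $\chi'$ have the right sign. Let $i:=a+b$ and let $h$ be a primitive of $a-b$. The function $i\,\e^{2h}$ is positive on $(0,T)$ and constant near each endpoint, so \eqref{eq:S} holds after adding a large constant to $h$.

On the other hand,
\[
2a(\tau+\delta)+E=2b(\tau-\delta)+E\ \longrightarrow\ \frac{E^2T}{2+ET}\qquad\text{as }\delta\downarrow0 .
\]
This limit is strictly smaller than $|E|$, since $E\neq0$ and $E>-1/T$. Hence for small $\delta$ the triple $(h,i,E)$ violates \eqref{eq:twotime} with $R:=|E|+1$. That inequality is preserved under pointwise convergence of $(h',i,E)$, which concludes the proof.
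\end{proof}

\begin{Remark}
As $\delta\downarrow0$, the entropy power in the last example becomes a multiple of $r(1+Er)$, where $r:=\min\{t,T-t\}$. For $E=0$ this is a tent function, and the corresponding pair $(a,b)$ is a limit of zero-energy interpolations by Theorem \ref{thm:zero}. An arbitrarily small energy, of either sign, makes the pair unattainable.\fr
\end{Remark}

\end{document}
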